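\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\Greedy}{\textsc{Greedy}}

\title{The Price of Not Pruning:\\ Tight Greedy Guarantees for Mutual Information and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to place $k$ sensors in a Gaussian process is to add them one at a time, greedily maximizing the mutual information between sensed and unsensed locations.
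This objective is submodular but not monotone.
The guarantee of Krause, Singh and Guestrin assumes that it is nearly monotone, and leaves open whether greedy achieves a constant ratio otherwise.
We show that it does not, and we determine its worst-case ratio: $(1+o(1))\ln\ln k/\ln k$.
The guarantee holds for every symmetric submodular function.
The matching instances have a squared-exponential kernel and a covariance matrix arbitrarily close to the identity.
Our tool is the non-monotone curvature of Chen and Kuhnle, who analyzed greedy \emph{with} pruning.
We show that a second use of their curvature inequality can replace the pruning step, and obtain the worst-case ratio of standard greedy at every curvature $c>1$.
As $k$ grows, it is $(1-e^{-c})/c$ up to $c^\star\approx1.478$, it is $2-c$ between $c^\star$ and $2$, and it is $(2/c+o(1))\ln\ln k/\ln k$ from $2$ on.
The same results give the exact ratio of greedy for graph-cut summarization.
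\end{abstract}

%% ================================================================
\section{Introduction}\label{sec:intro}
%% ================================================================

\noindent\textbf{Greedy sensor placement.}
Let $(\xi_u)_{u\in\N}$ be jointly Gaussian measurements at $n$ locations, with positive definite covariance $\Sigma$.
The mutual information criterion~\cite{caselton,krause} scores a set $S$ of sensors by what it reveals about the other locations:
\begin{equation}\label{eq:mi}
  \MI(S)=I(\xi_S;\xi_{\N\setminus S})
  =\tfrac12\bigl(\ln\det\Sigma_S+\ln\det\Sigma_{\N\setminus S}-\ln\det\Sigma\bigr).
\end{equation}
Maximizing it subject to $|S|\le k$ is NP-hard.
Krause, Singh and Guestrin~\cite{krause} observed that $\MI$ is submodular and proposed the greedy algorithm, which always adds the location of largest marginal gain.
Their method became a standard baseline in spatial design and active learning.
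It never withdraws a sensor, so one run serves every budget.

\noindent\textbf{When more sensors mean less information.}
The $(1-1/e)$ guarantee for greedy~\cite{nwf} needs a monotone objective.
Mutual information is not monotone: it vanishes on $\N$ as well as on $\emptyset$.
For general non-monotone submodular functions, greedy guarantees only the ratio $1/k$ that its first step already provides.
To our knowledge, no better multiplicative bound was known for mutual information on an arbitrary finite set of locations, and no instance ruled out a constant.

\noindent\textbf{Three partial answers and what they miss.}
The analysis in~\cite{krause} assumes that marginal gains are at least $-\varepsilon$ on sets of size up to $2k$, which holds for sufficiently fine discretizations of a smooth, noisy field.
It gives $(1-1/e)(\OPT-k\varepsilon)$, and this is vacuous once $k\varepsilon\ge\OPT$.
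Mualem and Feldman~\cite{mualem} bound the ratio of greedy by $1-1/e$ times a monotonicity ratio, but that ratio is zero for mutual information.
Finally, one can change the algorithm.
Randomizing the choice gives $1/e$~\cite{bfns}, and deleting elements that have become harmful gives $(1-e^{-2})/2\approx0.432$ for symmetric objectives~\cite{feldman,wan,chen}.
These results say nothing about the original algorithm.

\noindent\textbf{Curvature: from pruned to unpruned.}
Chen and Kuhnle~\cite{chen} extend the curvature $c$ of Conforti and Cornu\'ejols~\cite{cc} to non-monotone functions.
Their inequality says that adding a set $Y$ destroys at most $(c-1)f(Y)$ of value, and symmetric functions satisfy it with $c=2$.
For a greedy set $A$ and an optimal set $O$, it bounds the damage done to $O$ by $(c-1)f(A\setminus O)$.
They then \emph{prune} $A$ so that $f(A\setminus O)\le f(A)$, and obtain the ratio $(1-e^{-c})/c$.
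The whole difficulty with unpruned greedy is thus confined to one quantity, $f(A\setminus O)$.
We ask:
\emph{how much does greedy lose when it never prunes, and does it keep a constant ratio for mutual information?}

\begin{table}[t]
\centering\small
\caption{Worst-case ratios at curvature $c$, for fixed $c$ and $k\to\infty$.
The threshold $c^\star\approx1.478$ is the root of $(c-1)^2=e^{-c}$ in $(1,2)$.
The earlier constant bound follows from~\cite{mualem}; see Appendix~\ref{apx:related}.
Mutual information lies at $c=2$.}
\label{tab:regimes}
\begin{tabular}{@{}lccc@{}}
\toprule
Regime & Greedy, earlier bound & Greedy, this paper (tight) & With pruning~\cite{chen}\\
\midrule
$1<c\le c^\star$ & $(2-c)(1-1/e)$ & $(1-e^{-c})/c$ & $(1-e^{-c})/c$\\[2pt]
$c^\star\le c<2$ & $(2-c)(1-1/e)$ & $2-c$ & $(1-e^{-c})/c$\\[2pt]
$c\ge2$ & $1/k$ & $\bigl(\tfrac2c+o(1)\bigr)\tfrac{\ln\ln k}{\ln k}$ & $(1-e^{-c})/c$\\
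\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
We answer both questions, with matching leading constants.
Table~\ref{tab:regimes} gives an overview.
\begin{itemize}
\item \textbf{Mutual information.}
The worst-case ratio of greedy sensor placement is $(1+o(1))\ln\ln k/\ln k$ (Theorem~\ref{thm:mi}).
This improves the guarantee $1/k$ and rules out every constant.

\item \textbf{Guarantees below curvature two.}
For $1<c<2$ and every $k$, greedy achieves $\min\{2-c,\,(1-e^{-c})/c\}$ (Theorem~\ref{thm:low}).
The proof carries out the pruning in the analysis: it removes $A\cap O$ from $A$ and pays for the removal with the curvature inequality.

\item \textbf{Guarantees from curvature two on.}
For $c\ge2$, greedy loses a factor of at most $(c/2+o(1))\ln k/\ln\ln k$ (Theorem~\ref{thm:high}).
The bound comes from a certificate that uses only the observed gains, and it is a constant whenever those gains span a bounded range.

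\item \textbf{Tightness.}
All three regimes are attained, under every tie-breaking rule (Theorem~\ref{thm:tight}).
Pruning therefore improves the limiting worst-case ratio exactly when $c>c^\star$, and it improves it by an unbounded factor exactly when $c\ge2$.
\end{itemize}

%% ================================================================
\section{Curvature and Unpruned Greedy}\label{sec:low}
%% ================================================================

Throughout, $f:2^\N\to\mathbb R$ is submodular with $f(\emptyset)=0$.
In particular, $f(X\cup Y)\le f(X)+f(Y)$ for disjoint $X,Y$.
We write $\Delta(e\mid S)=f(S\cup\{e\})-f(S)$ and $\OPT=\max_{|S|\le k}f(S)$, and we assume $\OPT>0$.

\subsection{Definitions and Basic Properties}

\begin{definition}[Curvature]\label{def:curv}
Let $c\ge1$ and $\beta=c-1$.
The function $f$ has \emph{curvature at most $c$} if
\begin{equation}\label{eq:curv}
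  f(X)\le f(X\cup Y)+\beta f(Y)\qquad\text{for all disjoint }X,Y\subseteq\N .
\end{equation}
\end{definition}

This is the inequality of Chen and Kuhnle~\cite{chen}, who impose it only when $f(Y)>0$.
We impose it for all $Y$, which forces $f\ge0$ (take $X=\emptyset$).
The two versions agree when $f$ is positive on nonempty sets.
The case $c=1$ is monotonicity, and the property is preserved when $f$ is restricted to a subset of $\N$.

The next proposition is essentially in~\cite{chen}.
Appendix~\ref{apx:proofs} checks it for our version of the definition.

\begin{proposition}[Two classes of bounded curvature]\label{prop:classes}
\textup{(a)} If $f(S)=f(\N\setminus S)$ for all $S$, then $f$ has curvature at most $2$.
\textup{(b)} For symmetric similarities $s_{uv}\ge0$ and $1/2\le\lambda\le1$, the graph-cut objective
\begin{equation}\label{eq:gc}
  f(S)=\sum_{u\in\N}\sum_{v\in S}s_{uv}-\lambda\sum_{u,v\in S,\;u\ne v}s_{uv}
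\end{equation}
is submodular and has curvature at most $2\lambda$.
\end{proposition}

\noindent\textbf{Notation.}
\Greedy{} (Algorithm~\ref{alg:greedy}, Appendix~\ref{apx:alg}) adds an element of largest marginal gain until it has $k$ elements or no gain is positive.
Let $A_t$ be its set after $t$ steps, $g_t$ its gain at step $t$, and $A=A_T$ its output.
Let $g_{T+1}$ be the largest remaining marginal gain, or $0$ if none is positive.
Submodularity gives
\begin{gather}
  g_1\ge\dots\ge g_T\ge g_{T+1}\ge0,\qquad f(A_t)=g_1+\dots+g_t,\notag\\
  f(A_t\cup Z)\le f(A_t)+|Z|\,g_{t+1}\qquad(0\le t\le T,\ Z\cap A_t=\emptyset).\label{eq:step}
\end{gather}
If $g_{T+1}>0$, then $T=k$. Hence in every case
\begin{equation}\label{eq:last}
  k\,g_{T+1}\le f(A).
\end{equation}
Since gains never increase, continuing past step $T$ to exactly $k$ elements cannot raise the value.
Our negative results therefore cover that variant as well.
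We write $\rho_k(c)$ for the infimum of $f(A)/\OPT$ over all functions of curvature at most $c$ and all tie-breaking rules.

\subsection{Greedy Below Curvature Two}

We compare greedy with an optimum that pays a price $\theta\ge0$ for each element.
Define
\[
  U(\theta)=\max_{|S|\le k}\bigl(f(S)-\theta|S|\bigr),
  \qquad
  G(\theta)=\sum_{t\le T:\;g_t>\theta}g_t .
\]
Then $U(0)=\OPT$ and $\max\{0,\OPT-k\theta\}\le U(\theta)\le\OPT$.
The following lemma takes the place of pruning.

\begin{lemma}[Pruning in the analysis]\label{lem:price}
If $f$ has curvature at most $c>1$, then for every $\theta\ge g_{T+1}$,
\[
  U(\theta)\le c\,G(\theta)+\beta^2\,U(\theta/\beta^2).
\]
\end{lemma}
\begin{proof}
Let $P=A_t$, where $t$ is the number of steps with gain above $\theta$.
Then $f(P)=G(\theta)$ and $g_{t+1}\le\theta$.
For any $S$ with $|S|\le k$,
\begin{align*}
  f(S)
  &\le f(S\cup P)+\beta f(P\setminus S)
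     \tag{curvature, $Y=P\setminus S$}\\
  &\le f(P)+\theta|S\setminus P|+\beta f(P\setminus S)
     \tag{greedy choice, \eqref{eq:step}}\\
  &\le f(P)+\theta|S\setminus P|+\beta\bigl(f(P)+\beta f(P\cap S)\bigr).
     \tag{curvature, $Y=P\cap S$}
\end{align*}
Subtracting $\theta|S|$ gives
\[
  f(S)-\theta|S|\le c\,f(P)+\beta^2\Bigl(f(P\cap S)-\frac{\theta}{\beta^2}\,|P\cap S|\Bigr)
  \le c\,G(\theta)+\beta^2U(\theta/\beta^2).\qedhere
\]
\end{proof}

\begin{theorem}[Guarantee below curvature two]\label{thm:low}
If $f$ has curvature at most $c\in(1,2)$, then for every $k$,
\[
  f(A)\ \ge\ \min\Bigl\{2-c,\ \frac{1-e^{-c}}{c}\Bigr\}\cdot\OPT .
\]
\end{theorem}
\begin{proof}
Put $\gamma=g_{T+1}$, and note that $0<\beta<1$ and $(1-\beta^2)/c=2-c$.
If $\gamma=0$, Lemma~\ref{lem:price} at $\theta=0$ gives $(1-\beta^2)\OPT\le c\,f(A)$, and we are done.

Suppose $\gamma>0$. Then $T=k$ and every gain is at least $\gamma$, so
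\[
  \int_\gamma^\infty\frac{G(\theta)}{\theta^2}\,d\theta
  =\sum_{t=1}^k g_t\Bigl(\frac1\gamma-\frac1{g_t}\Bigr)
  =\frac{f(A)}{\gamma}-k .
\]
Divide Lemma~\ref{lem:price} by $\theta^2$ and integrate over $[\gamma,\infty)$.
All integrals converge because $U$ is bounded.
A change of variable gives
\[
  \int_\gamma^\infty\frac{\beta^2U(\theta/\beta^2)}{\theta^2}\,d\theta
  =\int_{\gamma/\beta^2}^\infty\frac{U(\theta)}{\theta^2}\,d\theta ,
\]
so the two terms involving $U$ cancel above $\gamma/\beta^2$. What remains is
\[
  f(A)\ \ge\ k\gamma+\frac\gamma c\int_\gamma^{\gamma/\beta^2}\frac{U(\theta)}{\theta^2}\,d\theta .
\]
Now put $z=k\gamma/\OPT$, use $U(\theta)\ge\max\{0,\OPT-k\theta\}$, and substitute $y=k\theta/\OPT$:
\[
  \frac{f(A)}{\OPT}\ \ge\ h(z):=z+\frac zc\int_z^{z/\beta^2}\frac{\max\{0,1-y\}}{y^2}\,dy .
\]
There are three cases.
If $z\ge1$, then $h(z)\ge1$.
If $\beta^2\le z\le1$, then $h(z)=z+(1-z+z\ln z)/c$.
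This convex expression is minimized over $z>0$ at $z=e^{-c}$, where it equals $(1-e^{-c})/c$.
If $0<z\le\beta^2$, then
\[
  h(z)=2-c+z\Bigl(1+\frac{2\ln\beta}{c}\Bigr).
\]
This is affine in $z$, so it is at least $\min\{2-c,h(\beta^2)\}$, and the second case bounds $h(\beta^2)$.
\end{proof}

\begin{remark}[The threshold $c^\star$]\label{rem:threshold}
The minimum in Theorem~\ref{thm:low} equals $(1-e^{-c})/c$ exactly when $\beta^2\le e^{-c}$, that is, when $c\le c^\star$.
The two sides have a direct meaning.
The extra term in Lemma~\ref{lem:price} vanishes until the gains have fallen by a factor $\beta^2$, since $U(\theta)=0$ for $\theta\ge g_1$.
In the classical worst case the gains fall by a factor $e^{-c}$ over the whole run.
Below $c^\star$, that run ends before the lack of pruning has any effect.
\end{remark}

%% ================================================================
\section{Beyond Constant Ratios: Curvature Two and Above}\label{sec:high}
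%% ================================================================

For $c\ge2$ we have $\beta\ge1$, and the recursion of Lemma~\ref{lem:price} no longer contracts.
We instead cut the run into epochs and apply the curvature inequality once for every two epochs.
This gives an upper bound on $\OPT$ that can be read off the gains.

\begin{proposition}[OPT-free epoch certificate]\label{prop:cert}
Let $f$ have curvature at most $c$.
For any $0=t_0\le t_1\le\dots\le t_m\le T$, put
\[
  b_j=f(A_{t_{j-1}})+(t_j-t_{j-1})\,g_{t_{j-1}+1}\quad(1\le j\le m),
  \qquad
  b_{m+1}=f(A_{t_m})+k\,g_{t_m+1}.
\]
Then
\[
  \OPT\ \le\ (b_{m+1}+b_{m-1}+\cdots)+\beta\,(b_m+b_{m-2}+\cdots),
\]
where both sums run over positive indices.
\end{proposition}
\begin{proof}
Let $P_j=A_{t_j}$, let $E_j=P_j\setminus P_{j-1}$ for $1\le j\le m$, and let $E_{m+1}=\N\setminus P_m$.
By~\eqref{eq:step},
\begin{equation}\label{eq:epoch}
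  f(P_{j-1}\cup Z)\le b_j\qquad\text{whenever }Z\subseteq E_j\text{ and }|Z|\le k .
\end{equation}
Fix an optimal set $O$. For $1\le j\le m$, define
\[
  X_j=O\cap(E_j\cup E_{j+1}),\qquad Y_j=P_{j-1}\cup(E_j\setminus O).
\]
These sets are disjoint, and their union is $P_j\cup(O\cap E_{j+1})$.
By~\eqref{eq:curv} and~\eqref{eq:epoch},
\[
  f(X_j)\le f(X_j\cup Y_j)+\beta f(Y_j)\le b_{j+1}+\beta b_j .
\]
If $m$ is odd, the sets $X_m,X_{m-2},\dots,X_1$ partition $O$.
If $m$ is even, the sets $X_m,\dots,X_2$ and $O\cap E_1$ partition $O$, and $f(O\cap E_1)\le b_1$ by~\eqref{eq:epoch}.
Subadditivity over the parts gives the claim.
\end{proof}

\begin{theorem}[Guarantee from curvature two on]\label{thm:high}
Let $f$ have curvature at most $c\ge2$, and put $R=\min\{k,\,g_1/g_T\}$.
For every $r>1$,
\[
  \OPT\ \le\ c\,\Bigl(\tfrac12\log_rR+r+1\Bigr)\,f(A).
\]
In particular, $\rho_k(c)\ge(2/c-o(1))\ln\ln k/\ln k$.
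\end{theorem}
\begin{proof}
Let $m=\lfloor\log_rR\rfloor+1$, and let $t_j$ be the number of steps with gain above $g_1r^{-j}$.
Write $\delta_j=f(A_{t_j})-f(A_{t_{j-1}})$, so that $\sum_{j\le m}\delta_j\le f(A)$.
Gains in the same epoch differ by a factor of at most $r$.
Therefore $b_j\le f(A)+r\delta_j$ for $j\le m$; this also holds for an empty epoch.

We claim that $b_{m+1}\le2f(A)$.
If $t_m=T$, this is~\eqref{eq:last}.
Otherwise $g_T\le g_{t_m+1}\le g_1r^{-m}<g_1/R$.
This forces $R=k$, and so $k\,g_{t_m+1}<g_1\le f(A)$.

The coefficients in Proposition~\ref{prop:cert} alternate between $1$ and $\beta\ge1$, starting with $1$ on $b_{m+1}$.
They sum to at most $c(m+1)/2$. Hence
\[
  \OPT\le\Bigl(\frac{c(m+1)}2+1+\beta r\Bigr)f(A)\le c\,\Bigl(\tfrac12\log_rR+1+r\Bigr)f(A),
\]
using $1+\beta r\le cr$.
For the last statement, use $R\le k$ and take $r=\ln k/(\ln\ln k)^2$.
\end{proof}

A poor outcome thus requires gains on many different scales.
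The next section shows that this is enough to produce one.

%% ================================================================
\section{Tightness and Applications}\label{sec:apps}
%% ================================================================

We first give instances that match both guarantees.
They are weighted graphs, which lets us transfer them to mutual information and to summarization.

\subsection{Layered Instances}

Fix $c>1$, and put $\alpha=\max\{1,c-1\}$ and $\mu=\min\{1,c-1\}$, so that $\alpha+\mu=c$.
Choose an even $m\ge2$, a number $0<\eta\le1/m$, and an integer $r>2(1+\alpha)/\eta$.
The ground set consists of layers $L_1,\dots,L_{m+1}$, with $|L_j|=r^{j-1}$ for $j\le m$ and any size $|L_{m+1}|\ge r^m$.
Set $w_1=1$ and $w_j=\mu w_{j-1}+\eta$ for $2\le j\le m$.
With $x_j=|S\cap L_j|/|L_j|$, define
\begin{equation}\label{eq:layer}
  f(S)=\sum_{j=1}^m w_j\bigl(x_j+\alpha x_{j+1}-c\,x_jx_{j+1}\bigr).
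\end{equation}
For $c=2$, this is the cut function of the graph that spreads weight $w_j$ evenly over $L_j\times L_{j+1}$.

\begin{lemma}[Greedy on the layers]\label{lem:layer}
The function~\eqref{eq:layer} is submodular and has curvature at most $c$.
If $k\ge r^m$, then \Greedy{} selects $L_1,\dots,L_m$ in this order and stops, with value $1+(m-1)\eta$.
Every comparison that determines the next layer, or the decision to stop, is strict.
The set $O=L_2\cup L_4\cup\dots\cup L_m$ is feasible and has value
\[
  f(O)=\alpha\sum_{j\text{ odd}}w_j+\sum_{j\text{ even}}w_j .
\]
\end{lemma}
\noindent\textbf{Proof idea.}
Once $L_{j-1}$ is selected, the whole layer $L_j$ is worth only $\eta$.
Later layers are worth more in total, but they are so large that each of their elements is worth less.
Greedy therefore keeps trading one cut for the next, while $O$ collects all of the cuts at once.
Appendix~\ref{apx:proofs} has the calculation.

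\begin{theorem}[Worst-case ratio at every curvature]\label{thm:tight}
Fix $c>1$. As $k\to\infty$,
\[
  \rho_k(c)=
  \begin{cases}
    (1-e^{-c})/c+o(1), & c\le c^\star,\\[2pt]
    2-c+o(1), & c^\star\le c<2,\\[2pt]
    (2/c+o(1))\ln\ln k/\ln k, & c\ge2 .
  \end{cases}
\]
The instances attaining these values do so under every tie-breaking rule.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:low} and~\ref{thm:high}, with Remark~\ref{rem:threshold}, give the lower bounds on $\rho_k(c)$.

\emph{Case $c\ge2$.}
Here $\mu=1$, $1+\alpha=c$, and all $w_j\ge1$, so $f(O)\ge cm/2$.
Take $\eta=1/\ln k$ and $r=\lfloor2c\ln k\rfloor+1$, and let $m$ be the largest even integer with $r^m\le k$.
Then $m=(1+o(1))\ln k/\ln\ln k$ and $m\eta\to0$.
By Lemma~\ref{lem:layer}, the ratio is at most $2(1+m\eta)/(cm)$.

\emph{The bound $2-c$ for $c<2$.}
Here $\alpha=1$ and $w_j\ge\beta^{j-1}$, so $f(O)\ge(1-\beta^m)/(1-\beta)$.
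Fix an even $m$, and take $\eta=1/m^2$ and $r=4m^2+1$.
For all $k\ge r^m$, the ratio is at most $(1+1/m)(2-c)/(1-\beta^m)$.
This tends to $2-c$ as $m$ grows.

\emph{The bound $(1-e^{-c})/c$ for $c<2$.}
We adapt the tight example of Conforti and Cornu\'ejols~\cite{cc}.
Let $k\ge2$.
Take a set $O$ of $k$ elements, and $k$ further elements $a_1,\dots,a_k$ with weights $p_i=\frac1k(1-c/k)^{i-1}$.
Put
\begin{equation}\label{eq:cc}
  f(S)=x+y-c\,xy,\qquad x=\frac{|S\cap O|}{k+1},\qquad y=\sum_{a_i\in S}p_i .
\end{equation}
This is the objective~\eqref{eq:gc} with $\lambda=c/2$ and similarities
\[
  s_{oa_i}=s_{a_ia_i}=\frac{p_i}{k+1},\qquad s_{oo}=\frac{1-\sum_ip_i}{k+1}\qquad(o\in O),
\]
all others being zero.
They are non-negative because $\sum_ip_i\le1/c$.
So $f$ has curvature at most $c$.
After $a_1,\dots,a_{i-1}$ are selected, each element of $O$ has gain $(1-c/k)^{i-1}/(k+1)<p_i$, and each $a_{i'}$ with $i'>i$ has gain $p_{i'}<p_i$.
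Greedy therefore selects $a_1,\dots,a_k$ and obtains $(1-(1-c/k)^k)/c$, whereas $f(O)=k/(k+1)$.
\end{proof}

On~\eqref{eq:cc}, no selected element ever becomes harmful, so greedy with pruning makes the same choices.
For $c\le c^\star$, the two algorithms thus have the same limiting worst-case ratio.
For $c>c^\star$, the pruned guarantee $(1-e^{-c})/c$ of~\cite{chen} is strictly larger than the ratio in Theorem~\ref{thm:tight}.

\subsection{Mutual Information Sensor Placement}

The function $\MI$ is symmetric, and it is submodular~\cite{krause}.
By Proposition~\ref{prop:classes}(a), it has curvature at most $2$.
This remains true if sensors are allowed at only some of the locations.

\begin{theorem}[Greedy sensor placement]\label{thm:mi}
\textup{(a)} For every covariance matrix, every $k$ and every $r>1$,
\[
  \OPT\le(\log_rk+2r+2)\,\MI(A).
\]
Consequently $\MI(A)\ge(1-o(1))\frac{\ln\ln k}{\ln k}\,\OPT$.

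\textup{(b)} For every sufficiently large $k$ and every $n\ge2k$, there are points $q_1,\dots,q_n\in\mathbb R^n$ such that, for the covariance $\Sigma_{uv}=\exp(-\|q_u-q_v\|^2)$ and every tie-breaking rule,
\[
  \MI(A)\le(1+o(1))\frac{\ln\ln k}{\ln k}\,\OPT .
\]
The matrix $\Sigma$ can be taken arbitrarily close to the identity.
In both parts, the $o(1)$ term depends only on $k$.
\end{theorem}
\noindent\textbf{Proof idea.}
Part~(a) is Theorem~\ref{thm:high} with $c=2$.
For part~(b), weak correlations make $\MI$ proportional to a cut function, up to a lower-order error.
The comparisons in Lemma~\ref{lem:layer} are strict, so that error does not change the output.
See Appendix~\ref{apx:proofs}.

\begin{remark}[Large amounts of information]
The instances in part~(b) carry little information in absolute terms.
To increase it, take $\ell$ independent copies and budget $\ell k$.
Greedy acts on each copy as before, so its value and that of the comparison set both grow by the factor $\ell$.
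Assuming that $\OPT$ is large therefore does not restore a constant ratio.
\end{remark}

\subsection{Graph-Cut Summarization}

Objectives of the form~\eqref{eq:gc} reward relevance and penalize redundancy, and they are commonly maximized greedily~\cite{lin,mualem}.
For $1/2<\lambda<1$, the analysis in~\cite{mualem} gives the ratio $2(1-\lambda)(1-1/e)$.

\begin{corollary}[Graph-cut objectives]\label{cor:gc}
For fixed $1/2<\lambda<1$, the infimum of $f(A)/\OPT$ over all budgets and all objectives~\eqref{eq:gc} is
\[
  \min\Bigl\{2(1-\lambda),\ \frac{1-e^{-2\lambda}}{2\lambda}\Bigr\}.
\]
For $\lambda=1$, the worst-case ratio at budget $k$ is $(1+o(1))\ln\ln k/\ln k$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:classes}(b) and Theorems~\ref{thm:low} and~\ref{thm:high} give the guarantees.
For $c=2\lambda\le2$, both~\eqref{eq:layer} and~\eqref{eq:cc} have the form~\eqref{eq:gc}.
For~\eqref{eq:layer}, take $s_{uv}=w_j/(|L_j||L_{j+1}|)$ between $L_j$ and $L_{j+1}$, and zero elsewhere.
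\end{proof}

At $\lambda=3/4$, for example, the guarantee rises from $0.316$ to $1/2$, and $1/2$ cannot be improved.

%% ================================================================
\section{Discussion and Conclusion}\label{sec:discussion}
%% ================================================================

Curvature determines the worst-case ratio of standard greedy on non-monotone objectives, as it does on monotone ones.
Omitting the pruning step costs nothing up to $c^\star$, a constant factor between $c^\star$ and $2$, and a factor of order $\ln k/\ln\ln k$ from $2$ on.
Mutual information sits at the first curvature where the constant ratio is lost.

The main limitation is that the hard Gaussian instances are high-dimensional and weakly correlated.
They do not conflict with the fine-grid guarantee of~\cite{krause}, and they do not predict poor performance on planar fields.
The separation from pruned greedy also grows very slowly with $k$.
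For a given run, Proposition~\ref{prop:cert} gives an instance-specific bound.

Open directions include
(i)~the ratio of greedy for a fixed stationary kernel in fixed dimension;
(ii)~the finite-$k$ behavior as $c$ approaches $2$;
(iii)~objectives that take negative values, which Definition~\ref{def:curv} excludes; and
(iv)~matroid and knapsack constraints.

\begin{thebibliography}{99}\small

\bibitem{bv} A.~Badanidiyuru and J.~Vondr\'ak.
Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.

\bibitem{bfns} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
Submodular maximization with cardinality constraints. In \emph{SODA}, 2014.

\bibitem{caselton} W.~F. Caselton and J.~V. Zidek.
Optimal monitoring network designs. \emph{Statistics \& Probability Letters}, 2, 1984.

\bibitem{chen} Y.~Chen and A.~Kuhnle.
Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902, 2026.

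\bibitem{cky} M.~Chrobak, C.~Kenyon, and N.~E. Young.
The reverse greedy algorithm for the metric $k$-median problem. \emph{Information Processing Letters}, 97, 2006.

\bibitem{cc} M.~Conforti and G.~Cornu\'ejols.
Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem. \emph{Discrete Applied Mathematics}, 7, 1984.

\bibitem{feldman} M.~Feldman.
Maximizing symmetric submodular functions. \emph{ACM Transactions on Algorithms}, 13, 2017.

\bibitem{grst} A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar.
Constrained non-monotone submodular maximization: Offline and secretary algorithms. In \emph{WINE}, 2010.

\bibitem{hfwk} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In \emph{ICML}, 2019.

\bibitem{krause} A.~Krause, A.~Singh, and C.~Guestrin.
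Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. \emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem{lin} H.~Lin and J.~Bilmes.
Multi-document summarization via budgeted maximization of submodular functions. In \emph{NAACL-HLT}, 2010.

\bibitem{mualem} L.~Mualem and M.~Feldman.
Using partial monotonicity in submodular maximization. In \emph{NeurIPS}, 2022.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14, 1978.

\bibitem{razborov} A.~A. Razborov.
On submodular complexity measures. In \emph{Boolean Function Complexity}, Cambridge University Press, 1992.

\bibitem{wan} Z.~Wan, J.~Zhang, X.~Sun, and Z.~Zhang.
Efficient deterministic algorithms for maximizing symmetric submodular functions. \emph{Theoretical Computer Science}, 2025.

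\end{thebibliography}

\appendix

%% ================================================================
\section{Additional Related Work}\label{apx:related}
%% ================================================================

\noindent\textbf{Curvature and pruning.}
The closest work is that of Chen and Kuhnle~\cite{chen}.
Inequality~\eqref{eq:curv}, and its use in the first line of the proof of Lemma~\ref{lem:price}, are theirs.
They compare pruned and standard greedy experimentally on cut functions, but do not analyze the worst case of standard greedy on non-monotone functions.
Deletion of harmful elements for symmetric objectives appears earlier in~\cite{feldman,wan}.

\noindent\textbf{Partial monotonicity.}
Mualem and Feldman~\cite{mualem} show that if $f\ge0$ and $f(Y)\ge\nu f(X)$ whenever $X\subseteq Y$, then greedy achieves $\nu(1-1/e)$.
Curvature at most $c<2$ implies this hypothesis with $\nu=2-c$.
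Indeed, if $X^*$ maximizes $f$ over subsets of $Y$, then
\[
  f(Y)\ge f(X^*)-\beta f(Y\setminus X^*)\ge(2-c)f(X^*).
\]
A constant ratio for $c<2$ is therefore a consequence of their theorem.
What is new in that range is the exact value.

\noindent\textbf{Repeated greedy.}
Gupta et al.~\cite{grst} use the bound $f(A)\ge f(A\cup O)/2$ and obtain a constant ratio from a second greedy run and an unconstrained search inside $A$.
Theorem~\ref{thm:mi} shows that some such addition is necessary even for mutual information.

\noindent\textbf{Related techniques.}
Grouping greedy steps by geometric thresholds, and charging a price per element, are standard devices; see~\cite{bv,hfwk}.
Bounding a set through its complement, as in Lemma~\ref{lem:price}, recalls Razborov's argument for submodular complexity measures~\cite{razborov}.
Layers of rapidly growing size also underlie the $\Omega(\log n/\log\log n)$ lower bound for reverse greedy $k$-median~\cite{cky}.
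The second-order expansion of the log-determinant in the proof of Theorem~\ref{thm:mi} is standard.

%% ================================================================
\section{Greedy: Pseudocode}\label{apx:alg}
%% ================================================================

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\Greedy(f,k)$}\label{alg:greedy}
\KwIn{value oracle $f$, budget $k$}
$A\gets\emptyset$\;
\While{$|A|<k$ and some $e\notin A$ has $\Delta(e\mid A)>0$}{
  choose any $e\notin A$ maximizing $\Delta(e\mid A)$\;
  $A\gets A\cup\{e\}$\;
}
\KwRet{$A$}\;
\end{algorithm}

%% ================================================================
\section{Deferred Proofs}\label{apx:proofs}
%% ================================================================

For symmetric pair weights $\omega_{uv}\ge0$ and disjoint sets $X,Y$, write $\omega(X,Y)=\sum_{u\in X,\,v\in Y}\omega_{uv}$.
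Two of the proofs use the following criterion.

\begin{lemma}[Quadratic functions]\label{lem:quad}
Let $c\ge1$ and $f(S)=\sum_{u\in S}d_u-c\sum_{\{u,v\}\subseteq S}\omega_{uv}$, where the second sum is over unordered pairs of distinct elements.
If $f(Y)\ge\omega(\N\setminus Y,Y)$ for all $Y$, then $f$ is submodular and has curvature at most $c$.
\end{lemma}
\begin{proof}
The gain $\Delta(e\mid S)=d_e-c\,\omega(S,\{e\})$ is non-increasing in $S$, so $f$ is submodular.
For disjoint $X,Y$,
\[
  f(X\cup Y)-f(X)=f(Y)-c\,\omega(X,Y)\ge f(Y)-c\,\omega(\N\setminus Y,Y)\ge(1-c)f(Y).\qedhere
\]
\end{proof}

\noindent\textbf{Restatement of Proposition~\ref{prop:classes}.}
Symmetric submodular functions have curvature at most $2$.
For $1/2\le\lambda\le1$, graph-cut objectives are submodular with curvature at most $2\lambda$.

\begin{proof}
(a) For disjoint $X,Y$, the sets $X\cup Y$ and $\N\setminus Y$ have union $\N$ and intersection $X$.
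Submodularity gives $f(X\cup Y)+f(\N\setminus Y)\ge f(\N)+f(X)$.
By symmetry, $f(\N\setminus Y)=f(Y)$ and $f(\N)=0$.

(b) The objective has the form in Lemma~\ref{lem:quad}, with $c=2\lambda$ and $\omega_{uv}=s_{uv}$. Moreover,
\[
  f(Y)=\omega(\N\setminus Y,Y)+\sum_{v\in Y}s_{vv}+(1-\lambda)\sum_{u,v\in Y,\;u\ne v}s_{uv}
  \ \ge\ \omega(\N\setminus Y,Y).\qedhere
\]
\end{proof}

\noindent\textbf{Restatement of Lemma~\ref{lem:layer}.}
The layered function is submodular with curvature at most $c$.
For $k\ge r^m$, strict comparisons force greedy to select $L_1,\dots,L_m$ and stop, with value $1+(m-1)\eta$.
The union of the even layers is feasible and has value $\alpha\sum_{j\text{ odd}}w_j+\sum_{j\text{ even}}w_j$.

\begin{proof}
\emph{Curvature.}
Put $\omega_{uv}=w_j/(|L_j||L_{j+1}|)$ for $u\in L_j$ and $v\in L_{j+1}$, extend symmetrically, and let all other weights be zero.
Then $f$ has the form in Lemma~\ref{lem:quad}.
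We have $\omega(\N\setminus S,S)=\sum_jw_j(x_j+x_{j+1}-2x_jx_{j+1})$, so
\[
  f(S)-\omega(\N\setminus S,S)=\sum_{j=1}^m w_j\,x_{j+1}\bigl((\alpha-1)+(2-c)x_j\bigr).
\]
The last factor equals $(2-c)x_j$ when $c\le2$, and $(c-2)(1-x_j)$ when $c\ge2$.
It is non-negative in both cases, so Lemma~\ref{lem:quad} applies.

\emph{Trajectory.}
Set $w_0=w_{m+1}=0$ and $x_0=x_{m+2}=0$.
An unselected element of $L_i$ has gain
\[
  \frac{w_i(1-c\,x_{i+1})+w_{i-1}(\alpha-c\,x_{i-1})}{|L_i|}.
\]
All weights are at most $1+m\eta\le2$.
Suppose that for some $j\le m$ the layers before $L_j$ are fully selected, $L_j$ is not fully selected, and the later layers are untouched.
Since $c-\alpha=\mu$, an element of $L_j$ has gain
\[
  \frac{w_j-\mu w_{j-1}}{|L_j|}\ge\frac{\eta}{|L_j|}>0 .
\]
An element of a later layer $L_i$ has gain at most
\[
  \frac{w_i+\alpha w_{i-1}}{|L_i|}\le\frac{2(1+\alpha)}{r\,|L_j|}<\frac{\eta}{|L_j|}.
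\]
Greedy therefore picks from $L_j$.
The budget does not interrupt it, because $\sum_{j\le m}|L_j|<r^m\le k$.
Once $L_1,\dots,L_m$ are selected, every remaining element has gain $-\mu w_m/|L_{m+1}|<0$, and greedy stops.

\emph{Values.}
The total gain is $\sum_{j=1}^m(w_j-\mu w_{j-1})=1+(m-1)\eta$.
The set $O$ lies inside $L_1\cup\dots\cup L_m$, so it is feasible.
For $S=O$, the pair $(x_j,x_{j+1})$ is $(0,1)$ for odd $j$ and $(1,0)$ for even $j\le m$.
This gives the stated value.
\end{proof}

\noindent\textbf{Restatement of Theorem~\ref{thm:mi}.}
Greedy achieves the ratio $(1-o(1))\ln\ln k/\ln k$ for Gaussian mutual information.
For every large $k$ and every $n\ge2k$, there is a squared-exponential covariance arbitrarily close to the identity on which its ratio is at most $(1+o(1))\ln\ln k/\ln k$.

\begin{proof}
Part~(a) is Theorem~\ref{thm:high} with $c=2$ and $R\le k$.

For part~(b), take the layered instance $f$ with $c=2$ and with the parameters from the first case of Theorem~\ref{thm:tight}.
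The first $m$ layers contain fewer than $k$ elements.
Since $n\ge2k$ and $k\ge r^m$, we can choose $|L_{m+1}|\ge r^m$ so that $|\N|=n$.
Here $f(S)=\omega(\N\setminus S,S)$, with $\omega$ as in the previous proof.
Let $A$ be the greedy output and $O$ the union of the even layers.

\emph{Step 1 (stability).}
Lemma~\ref{lem:layer} determines $A$ through finitely many strict inequalities between values of $f$.
So there is $\zeta>0$ such that every set function $\tilde f$ with $\max_S|\tilde f(S)-f(S)|\le\zeta$ has the same greedy output $A$, under every tie-breaking rule.
By decreasing $\zeta$, we may also ensure that
\[
  \tilde f(O)>0\qquad\text{and}\qquad
  \frac{\tilde f(A)}{\tilde f(O)}\le\Bigl(1+\frac1k\Bigr)\frac{f(A)}{f(O)} .
\]

\emph{Step 2 (weak correlations).}
Let $\tau=\zeta/n^2$.
Define a symmetric matrix $M$ with zero diagonal and with $M_{uv}=\sqrt{\omega_{uv}+\tau}$ for $u\ne v$.
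Put $\Sigma=I+\varepsilon M$, which is positive definite for small $\varepsilon>0$.
For each $S$, as $\varepsilon\to0$ with the instance fixed,
\[
  \ln\det\Sigma_S
  =\varepsilon\operatorname{tr}M_S-\frac{\varepsilon^2}2\operatorname{tr}M_S^2+O(\varepsilon^3)
  =-\varepsilon^2\sum_{\{u,v\}\subseteq S}M_{uv}^2+O(\varepsilon^3).
\]
Substituting into~\eqref{eq:mi} gives
\[
  \frac{2}{\varepsilon^2}\,\MI(S)=f(S)+\tau\,|S|\,|\N\setminus S|+O(\varepsilon).
\]
The middle term is at most $\zeta/4$, and there are finitely many sets $S$.
For all small enough $\varepsilon$, Step~1 therefore applies to $\tilde f=2\MI/\varepsilon^2$.
Greedy on $\MI$ outputs $A$, and
\[
  \frac{\MI(A)}{\OPT}\le\frac{\MI(A)}{\MI(O)}
  \le\Bigl(1+\frac1k\Bigr)\frac{1+m\eta}{m}
  =(1+o(1))\frac{\ln\ln k}{\ln k}.
\]

\emph{Step 3 (the kernel).}
Let $\Gamma$ be the symmetric matrix with $\Gamma_{uu}=\frac12\ln(1/\varepsilon)$ and $\Gamma_{uv}=\frac12\ln M_{uv}$ for $u\ne v$.
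Its off-diagonal entries do not depend on $\varepsilon$, so it is positive definite for small $\varepsilon$.
It is then the Gram matrix of points $q_1,\dots,q_n\in\mathbb R^n$.
For $u\ne v$,
\[
  \|q_u-q_v\|^2=\ln(1/\varepsilon)-\ln M_{uv},
\]
so $\exp(-\|q_u-q_v\|^2)=\varepsilon M_{uv}=\Sigma_{uv}$.
The diagonal entries of both matrices are $1$.
Finally, $\Sigma\to I$ as $\varepsilon\to0$.
\end{proof}

\end{document}
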